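# Calibration Forces Accuracy in Weak-to-Strong Generalization: A Sharp Bound for Normalized Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of weak-to-strong generalization asks for a teacher that is both accurate and calibrated. We show that these requirements are linked when a model normalizes its scores over a list of inputs, as reward models do. Suppose that the lists are i.i.d., the true and predicted scores are bounded above and away from zero, and the predicted score has a bounded density. First, we prove that a marginal calibration error of at most $B^{-N}$ at all list sizes between $B$ and $2B$, where $B\ge N^4$, forces a generalization error of $O(1/N)$. A matching construction shows that this rate is optimal. Second, we determine the exact asymptotics of the calibration error on long lists. They are governed by the first conditional cumulant of the true score that is not proportional to the predicted score. Finally, we remove the density assumption and characterize the models that are calibrated at every list size. Such a model equals the ground truth unless all its scores are integer multiples of one unit, in which case the unit bounds its error. Calibration on pairs alone is compatible with constant error.

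## 1 Introduction

In weak-to-strong generalization (W2SG), a strong model is trained on the predictions of a weaker one and may surpass it (Burns et al., 2023). Yao et al. (2025) study this phenomenon through generalization error and marginal calibration error (MCE). They recommend a teacher for which both are small.

For an unrestricted classifier, calibration says little about accuracy. Any weak predictor becomes calibrated when its output is replaced by the conditional label distribution given that output. However, two kinds of model used by Yao et al. have more structure. Their regression models assign a positive score to each input and normalize the scores across inputs. Their Bradley–Terry reward models do the same across two completions. A model of this form has to serve every list with a single score function, and the usual recalibration does not preserve the form. We therefore ask: *can a model with normalized outputs be weak and calibrated at the same time?*

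We answer this question for bounded scores. A model with a continuously distributed score that is calibrated at every list size must equal the ground truth. Our main result is the sharp quantitative form of this statement. A model with error $\varepsilon$ has MCE at least $B^{-O(1/\varepsilon)}$ somewhere in every range $[B,2B]$ of list sizes with $B\ge \mathrm{poly}(1/\varepsilon)$. Conversely, some models with error of order $\varepsilon$ have MCE at most $b^{-1/\varepsilon}$ at every list size $b$. In the realizable convex setting of W2SG, it follows that the teacher's calibration alone bounds the student's error.

We then identify where the miscalibration comes from. On long lists, MCE detects the conditional cumulants of the true score one after another. It vanishes at all sizes exactly when the conditional laws of the true score are convolution powers of one another, with exponents proportional to the predicted scores. For bounded scores, this leaves only exact models and models whose scores lie on a lattice.

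## 2 Related Work

**Weak-to-strong generalization.** Charikar et al. (2024) bound the student's gain from below by its disagreement with the teacher under squared loss. Yao et al. (2025) and Mulgund and Pabbaraju (2025) treat KL and Bregman divergences, and Xu et al. (2026) give versions without convexity. Medvedev et al. (2025) limit the possible gain in terms of the teacher's error. Kong et al. (2026) assume a calibrated weak reference and use it to improve a strong model without labels. These results compare the errors of two models. Ours bounds a model's distance to the ground truth using its calibration error, with no accuracy assumption on any model. We know of no earlier bound of this kind for MCE.

**Calibration.** MCE is due to Kumar et al. (2019). Foster and Hart (2023) emphasize that calibration does not measure expertise in general. Multicalibration (Hébert-Johnson et al., 2018) obtains accuracy guarantees from tests that inspect the input, whereas our tests inspect only one predicted probability. Thies et al. (2026) study calibration for label ranking and measure the calibration of reward models on lists of four responses.

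**Choice models and convolution powers.** Normalized scores are the choice probabilities of Luce (1959). Yellott (1977) showed that triples identify the noise distribution behind this model, although pairs do not. That normalized increments of a subordinator have means proportional to their time lengths is a standard fact about random probability measures (Ferguson, 1973; Kingman, 1975). Powers of a common Laplace transform also arise in frailty models (Hougaard, 1986) and in the characterization of linear regressions on a sum (Furman et al., 2018). Thus the sufficiency of the convolution structure is classical. We prove its necessity under MCE and obtain a sharp error bound when calibration is only approximate.

Two ideas in our proofs are borrowed. We control cumulants through zero-free regions, as Michelen and Sahasrabudhe (2019) do. We match moments by Gauss quadrature, as Wu and Yang (2020) do.

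## 3 Preliminaries

### 3.1 Normalized Outputs

Let $\mathcal P$ be the data distribution, $F^\star$ the true score function, and $F$ a model. For $X\sim\mathcal P$, write
$$V=F^\star(X),\qquad W=F(X).$$
As in the proofs of Yao et al. (2025), the scores have a positive floor.

**Assumption 3.1 (Bounded scores).** For some $\gamma>0$, we have $V,W\in[\gamma,1]$ and $\mathbb EV=\mathbb EW=:\mu$.

This assumption holds throughout. Equality of the means is a normalization: scaling down the function with the larger mean changes none of its predictions, and at worst replaces $\gamma$ by $\gamma^2$.

**Generalization error.** The output distribution divergence is the KL divergence between two score functions after each is normalized to a density with respect to $\mathcal P$. Thus
$$d_{\mathcal P}(F^\star,F)=\frac1\mu\,\mathbb E\Big[V\log\frac VW\Big].$$
On $(0,1]^2$ we have $\frac12(v-w)^2\le v\log\frac vw-v+w\le\frac{(v-w)^2}{w}$. Therefore
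$$\frac{\mathbb E(V-W)^2}{2\mu}\le d_{\mathcal P}(F^\star,F)\le\frac1\mu\,\mathbb E\frac{(V-W)^2}{W}.\tag{1}$$

**Calibration error.** Draw a list of $b\ge2$ independent inputs from $\mathcal P$, with scores $(V_i,W_i)$. The label $Y\in\{1,\dots,b\}$ has conditional distribution $q$, and the model predicts $p$, where
$$q_i=\frac{V_i}{\sum_lV_l},\qquad p_i=\frac{W_i}{\sum_lW_l}.$$
For $b=2$, this is the Bradley–Terry model with reward $\log F$.

**Definition 3.1 (Marginal calibration error).** Following Yao et al. (2025, Definition 4.1), put
$$\mathrm{MCE}_b(F)=\sum_{i=1}^b\mathbb E\big|p_i-\mathbb P[Y=i\mid p_i]\big|=b\,\mathbb E\big|\mathbb E[q_1-p_1\mid p_1]\big|.$$

### 3.2 Weak-to-Strong Generalization

Let $F_w$ be the teacher. The student $F_{sw}$ minimizes the reverse divergence $d_{\mathcal P}(\cdot,F_w)$ over a class of models. We call the setting *realizable and convex* if the normalized models in this class form a convex set containing the normalized $F^\star$. In that setting,
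$$d_{\mathcal P}(F^\star,F_{sw})+d_{\mathcal P}(F_{sw},F_w)\le d_{\mathcal P}(F^\star,F_w).\tag{2}$$
This is Theorem 5.1 of Yao et al. (2025), an instance of the projection inequality of Csiszár (1975).

## 4 Generalization Bounds from Calibration

A constant model is calibrated at every list size, so an error bound needs the predicted score to vary.

**Assumption 4.1 (Bounded density).** The law of $W$ has a Lebesgue density bounded by $\rho$.

We impose no regularity on the conditional law of $V$ given $W$.

### 4.1 Upper Bound

**Theorem 4.1 (Proved in Appendix A.1).** *There is a constant $C=C(\gamma,\rho)$ with the following property. Suppose Assumption 4.1 holds, and let $N\ge1$ and $B\ge N^4$ be integers. If*
$$\mathrm{MCE}_b(F)\le B^{-N}\qquad\text{for all }B<b\le2B,$$
*then*
$$d_{\mathcal P}(F^\star,F)\le \frac CN.$$

The theorem applies to teachers and students alike, however they are trained. For a teacher, it has the following consequence.

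**Corollary 4.1.** *Let $F_w$ satisfy Assumption 4.1, and let $0<\delta\le e^{-e}$. Suppose $\mathrm{MCE}_b(F_w)\le\delta$ for all $2\le b\le\log^4(1/\delta)$. Then*
$$d_{\mathcal P}(F^\star,F_w)\le C'(\gamma,\rho)\,\frac{\log\log(1/\delta)}{\log(1/\delta)}.$$
*In the realizable convex setting, the same bound holds for $d_{\mathcal P}(F^\star,F_{sw})+d_{\mathcal P}(F_{sw},F_w)$.*

*Proof.* Take $N=\lfloor\log(1/\delta)/(4\log\log(1/\delta))\rfloor$ and $B=N^4$. If $N\ge1$, then $B^{-N}\ge\delta$ and $2B\le\log^4(1/\delta)$, so Theorem 4.1 applies. If $N=0$, use $d_{\mathcal P}(F^\star,F_w)\le\log(1/\gamma)$. The last claim follows from (2). ∎

No student can gain more than the teacher's error. Hence ***a teacher that is sufficiently well calibrated across list sizes leaves little room for W2SG***, and an exactly calibrated one leaves none.

### 4.2 Lower Bound

**Theorem 4.2 (Proved in Appendix A.2).** *Let $0<\beta\le\gamma/2$, and fix any law for $W$ on $[\gamma+\beta,1-\beta]$. For every integer $N\ge2$, there are $\mathcal P$, $F$ and $F^\star$ with this law of $W$ such that*
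$$\mathrm{MCE}_b(F)\le b^{-N}\quad\text{for all }b\ge2,\qquad d_{\mathcal P}(F^\star,F)\ge\frac{\beta^2}{8N}.$$

The rate in Theorem 4.1 is therefore optimal for every $B\ge N^4$. Taking $N=\lceil\log_2(1/\delta)\rceil$ also shows that the teacher bound in Corollary 4.1 is optimal up to the factor $\log\log(1/\delta)$.

Testing pairs alone gives no such guarantee.

**Proposition 4.1 (Proved in Appendix A.3).** *There is a model satisfying Assumption 4.1, with $\gamma=1/3$ and an absolute constant $\rho$, such that $\mathrm{MCE}_2(F)=0$ and $d_{\mathcal P}(F^\star,F)>1/8$.*

## 5 Results Beyond Continuous Scores

We now drop Assumption 4.1.

### 5.1 Calibration Error on Long Lists

Let $\kappa_j(w)$ be the $j$-th cumulant of $V$ given $W=w$. Its deviation from proportionality to the score is
$$R_j(w)=\kappa_j(w)-\frac w\mu\,\mathbb E\kappa_j(W).$$
The *calibration order* of $F$ is the least $k\ge1$ with $\mathbb E|R_k(W)|>0$. It is infinite if there is no such $k$.

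**Theorem 5.1 (Proved in Appendix A.4).** *If $F$ has finite calibration order $k$, then*
$$\lim_{b\to\infty}b^{k-1}\,\mathrm{MCE}_b(F)=\mu^{-k}\,\mathbb E|R_k(W)|.$$

The usual condition $\mathbb E[V\mid W]=W$ removes only the first obstruction. The next one disappears only if the conditional variance is proportional to $W$. For example, let $V=W\zeta$, where $\zeta$ has mean one and is independent of $W$. This describes independent additive noise in the reward. If neither factor is constant, the conditional variance is a positive multiple of $W^2$, and $\mathrm{MCE}_b(F)=\Theta(1/b)$.

### 5.2 Exactly Calibrated Models

**Theorem 5.2 (Proved in Appendix A.5).** *The following are equivalent.*

1. *$\mathrm{MCE}_b(F)=0$ for every $b\ge2$.*
2. *$\mathrm{MCE}_b(F)=0$ for infinitely many $b$.*
3. *The calibration order is infinite.*
4. *For some function $\psi$, we have $\mathbb E[e^{-tV}\mid W]=e^{-W\psi(t)}$ almost surely for all $t\ge0$.*

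*If these conditions hold, then either $V=W$ almost surely, or $W\in\Delta\mathbb N$ almost surely for some $\Delta>0$. In the second case, take the largest such $\Delta$, and let $\alpha_-$ and $\alpha_+$ be the essential infimum and supremum of $V/W$. Then*
$$d_{\mathcal P}(F^\star,F)\le\frac1\mu\,\mathbb E\frac{(V-W)^2}{W}\le(\alpha_+-1)(1-\alpha_-)\,\frac\Delta\mu.\tag{3}$$

The last inequality is an equality when $V$ is a sum of $W/\Delta$ independent variables with values in $\{\alpha_-\Delta,\alpha_+\Delta\}$ and mean $\Delta$. Such a teacher knows how many equally promising pieces an input contains, but does not know their values.

**Remark.** Boundedness is essential. Suppose that, given $W$, the true score is gamma distributed with shape $W$ and scale one. Then $q$ is conditionally Dirichlet with mean $p$, whatever the law of $W$.

**Remark.** We do not use Theorem 4.2 of Yao et al. (2025), which bounds the difference between student and teacher MCE by a function of their KL disagreement. That bound needs further hypotheses, because such calibration errors are discontinuous (Błasiok et al., 2023). For example, take a two-valued $F^\star$, the constant teacher, and the student class $\{(1-\eta)\mu+\eta F^\star:\eta_0\le\eta\le1\}$. The fitted student has $\eta=\eta_0$, and its prediction on a pair determines $q$. As $\eta_0\downarrow0$, the disagreement vanishes, while the student's $\mathrm{MCE}_2$ tends to $2\mathbb E|q_1-\frac12|>0$ and the teacher's is zero.

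## 6 Conclusion

For bounded, continuously distributed scores that are normalized across inputs, marginal calibration controls generalization error. We found the optimal rate of this control, the exact decay of MCE with the list size, and the lattice structure of the calibrated models that remain imperfect. For this class of teachers, assuming calibration across list sizes amounts to assuming accuracy. Assuming it only on pairs does not.

## Limitations

Our analysis assumes i.i.d. lists and a ground truth of the normalized form. For reward models, it concerns responses to a fixed prompt and does not cover calibration pooled over prompts. The dependence on $\delta$ is necessarily logarithmic, so the bound is a structural result rather than a practical certificate. We have not optimized the condition $B\ge N^4$, closed the $\log\log$ gap in Corollary 4.1, or determined what MCE at a single size $b\ge3$ implies. We report no experiments.

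# Appendix

## A Main Proofs

### A.1 Proof of Theorem 4.1

We use three classical tools. See Levin (1996) for background on the last two.

**Lemma A.1 (Interpolation).** *Let $g$ be a complex polynomial of degree at most $D$. Let $x_0<\dots<x_D$ be points of $[0,1]$ with gaps at least $h$. The absolute values of the coefficients of $g$ sum to at most $\frac{(4/h)^D}{D!}\max_i|g(x_i)|$.*

*Proof.* The numerator of the $i$-th Lagrange polynomial has absolute coefficient sum at most $2^D$. Its denominator has modulus at least $h^D\,i!\,(D-i)!$. Sum over $i$. ∎

**Lemma A.2 (Minimum modulus).** *Let $f$ be entire, with $f(0)=1$ and $|f(z)|\le e^{A|z|}$, and let $u>0$. Then $f$ has at most $22Au$ zeros in $|z|<8u$. Moreover, $|f|\ge e^{-100Au}$ on some circle $|z|=v$ with $v\in[u,2u]$.*

*Proof.* Jensen's formula at radius $8eu$ bounds the number of zeros. Let $\mathcal B$ be the Blaschke product of these zeros $z_i$ in the disc of radius $8u$. The function $8Au-\log|f/\mathcal B|$ is nonnegative and harmonic in that disc, and is at most $8Au$ at the origin. Harnack's inequality gives $\log|f/\mathcal B|\ge-6Au$ for $|z|\le2u$.

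On $|z|=v\le2u$, the $i$-th Blaschke factor has modulus at least $\big|v-|z_i|\big|/(10u)$. The logarithm of this bound has average at least $-1-\log20\ge-4$ over $v\in[u,2u]$. Hence $\log|\mathcal B|\ge-88Au$ on one of these circles. ∎

**Lemma A.3 (Carathéodory's inequality).** *If $g$ is analytic in $|z|<u$, with $g(0)=0$ and $\operatorname{Re}g\le A$, then $|g''(0)|\le4A/u^2$.*

**Proof sketch.** Suitable calibration tests are exact Laplace transforms in the list size. Inverting them gives a Volterra system, which forces $\mathbb E[e^{-tV}\mid W=w]$ to be close to $e^{-w\psi(t)}$ after projection onto polynomials in $w$. The zero counts of the projected entire functions are then almost proportional to $w$. Since the counts are integers and $W$ has a density, there are no zeros in a disc of radius proportional to $N$. This bounds the variance.

**Notation.** The positive constants $c$ and $C$ depend only on $\gamma$ and $\rho$, and may change from line to line. Since $d_{\mathcal P}(F^\star,F)\le\log(1/\gamma)$, we may assume that $N$ exceeds any fixed such constant. Set
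$$K=\lfloor N/20\rfloor,\qquad r=N^{-3}.$$
Define
$$\Lambda(s,t)=\mathbb Ee^{-sW-tV},\qquad f_j(t)=\mathbb E[W^je^{-tV}],\qquad\theta=-f_0'/f_1,$$
$$\xi_j(t)=-f_j'(t)-\theta(t)f_{j+1}(t)=\mathbb E\big[W^j(V-\theta(t)W)e^{-tV}\big].$$
Then $\theta(0)=1$ and $\xi_0=0$. Subscripts on $\Lambda$ denote partial derivatives.

For $0\le t\le T$, let $s(T,t)$ be the unique real solution of $\Lambda(s,t)=\Lambda(0,T)$. Since $V\le W/\gamma$, it lies in $[0,T/\gamma]$. Let $\lambda(T)=-\log\Lambda(0,T)$. Its inverse satisfies $T(\lambda)\le\lambda/\gamma$ for $\lambda\ge0$.

We have $|\Lambda|\le e^2$ on the complex unit bidisc, and $\Lambda_s(0,0)=\Lambda_t(0,0)=-\mu\le-\gamma$. By the analytic implicit function theorem, the functions $s(T,t)$, $\lambda(T)$, $T(\lambda)$ and $1/\Lambda_s(s(T,t),t)$ are analytic and bounded by $C$ when their arguments have modulus less than $c$. The same holds for $\theta$, $f_j$ and $\xi_j$, uniformly in $j$. Since $s(T,T)=0$, after decreasing $c$ we can write
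$$s(T,t)=(T-t)\,a(T,t),$$
where $a$ is also analytic and bounded by $C$, and $a(0,0)=1$.

**The first step: calibration tests are Laplace transforms.** Let $B<b\le2B$, and put
$$n=b-1,\qquad S=\sum_{i\ge2}W_i,\qquad U=\sum_{i\ge2}V_i.$$
The odds $o=p_1/(1-p_1)=W_1/S$ are a function of $p_1$, and $o\le1/(\gamma n)\le1$. Therefore, for $j\ge0$,
$$A_j(n):=\mathbb E[(q_1-p_1)(1+o)o^j]\qquad\text{satisfies}\qquad|A_j(n)|\le\tfrac2b\,\mathrm{MCE}_b(F)\le B^{-N}.\tag{4}$$
Direct calculation gives
$$(q_1-p_1)(1+o)o^j=\frac{W_1^jV_1S-W_1^{j+1}U}{S^{j+1}(V_1+U)}.$$
Insert $S^{-j-1}=\int_0^\infty\frac{s^j}{j!}e^{-sS}ds$ and $(V_1+U)^{-1}=\int_0^\infty e^{-t(V_1+U)}dt$. Independence yields the absolutely convergent integral
$$A_j(n)=n\int_0^\infty\!\!\int_0^\infty\frac{s^j}{j!}\big(f_j'(t)\Lambda_s+f_{j+1}(t)\Lambda_t\big)\Lambda^{n-1}\,ds\,dt.$$
For fixed $t$, substitute $\lambda=-\log\Lambda(s,t)$. Then $-\Lambda_s\Lambda^{n-1}ds=e^{-n\lambda}d\lambda$, and $s\ge0$ corresponds to $t\le T(\lambda)$. We obtain
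$$A_j(n)=n\int_0^\infty e^{-n\lambda}\,\Phi_j(T(\lambda))\,d\lambda,\tag{5}$$
where, with $s=s(T,t)$,
$$\Phi_j(T)=\int_0^T\frac{s^j}{j!}\Big(-f_j'(t)-f_{j+1}(t)\frac{\Lambda_t(s,t)}{\Lambda_s(s,t)}\Big)dt.\tag{6}$$
The function $\Phi_j$ does not depend on the list size.

**The second step: inverting the Laplace transform.** Fix $j\le2K$. Formula (6) gives $|\Phi_j(T(\lambda))|\le(C|\lambda|)^{j+1}$ for complex $|\lambda|<c$. The same bound holds for all real $\lambda\ge0$, because $\Lambda_t/\Lambda_s\in[\gamma,1/\gamma]$ at real arguments.

The Taylor coefficients $\varphi_m$ of $\Phi_j(T(\lambda))$ therefore satisfy $|\varphi_m|\le C^m$. Moreover,
$$\Big|\Phi_j(T(\lambda))-\sum_{m<N}\varphi_m\lambda^m\Big|\le(C\lambda)^N\qquad\text{for all }\lambda\ge0.$$
For $\lambda$ below a small constant, this follows by summing the tail of the series. For larger $\lambda$, bound each term separately and use $j+1\le N$.

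Consider the polynomial $g(x)=\sum_{m<N}\varphi_m\,m!\,B^{-m}x^m$. By (4) and (5),
$$|g(B/n)|\le C^NN!\,B^{-N}\qquad\text{for all integers }B\le n<2B.$$
Choose $n=B+i\lfloor B/N\rfloor$ for $0\le i<N$. The points $B/n$ have gaps at least $1/(8N)$, so Lemma A.1 gives
$$|\varphi_m|\le C^NN!\,B^{m-N}\qquad(m<N).$$
As $B\ge N^4$, this is at most $(C/N)^N$ for $m\le N/2$.

If $|T|\le1/N$, then $|\lambda(T)|\le C/N$. Using $|\varphi_m|\le C^m$ for $m>N/2$, we conclude that $|\Phi_j(T)|\le(C/N)^{N/2}$ on this disc. Cauchy's estimate and $2K\le N/10$ now give, for large $N$,
$$\sup_{|T|\le1/(2N)}|\Phi_j^{(j+1)}(T)|\le(2N^2)^{2K+1}(C/N)^{N/2}\le\tfrac12N^{-2K}.\tag{7}$$

**The third step: inverting the Volterra system.** For power series in one and two variables, define the submultiplicative norms
$$\Big\|\sum_l c_lt^l\Big\|=\sum_l|c_l|r^l,\qquad\Big\|\sum_{m,l}c_{ml}T^mt^l\Big\|_*=\sum_{m,l}|c_{ml}|(Nr)^mr^l.$$
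By (7) and Cauchy's coefficient bounds, $\|\Phi_j^{(j+1)}\|\le N^{-2K}$ for $j\le2K$.

Since $\xi_0=0$, we have
$$\Xi(s,t):=\mathbb E\big[(V-\theta(t)W)e^{-sW-tV}\big]=\sum_{i\ge1}\frac{(-s)^i}{i!}\,\xi_i(t).$$
Also $\Lambda_t/\Lambda_s=\theta-\Xi/\Lambda_s$. Hence (6) becomes
$$\Phi_j(T)=\int_0^T\frac{(T-t)^j}{j!}\big(\xi_j(t)+H_j(T,t)\big)dt,\qquad H_j=(a^j-1)\xi_j+a^jf_{j+1}\frac{\Xi(s,t)}{\Lambda_s(s,t)}.$$

Let $Q_jH=\frac{d^{j+1}}{dT^{j+1}}\int_0^T\frac{(T-t)^j}{j!}H(T,t)\,dt$. The beta integral gives
$$Q_j(T^mt^l)=T^{m+l}\prod_{i=1}^m\frac{l+j+1+i}{l+i}.$$
The product is at most $(j+2)^m\le N^m$. Thus $Q_j\xi_j=\xi_j$ and $\|Q_jH\|\le\|H\|_*$, which implies
$$\|\xi_j\|\le N^{-2K}+\|H_j\|_*.$$

Since $Nr=N^{-2}$, Cauchy's coefficient bounds give
$$\|a-1\|_*+\|s\|_*\le CN^{-2},\qquad\|f_{j+1}/\Lambda_s\|_*\le C,\qquad\sup_i\|\xi_i\|\le C.$$
In particular, $\|a^j-1\|_*\le C/N$. Put $\eta=\max_{i\le2K}\|\xi_i\|$. Splitting the series for $\Xi$ at $i=2K$ gives
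$$\|H_j\|_*\le\frac{C\eta}{N}+C(CN^{-2})^{2K+1}\le\frac\eta2+N^{-2K}.$$
Taking the maximum over $j\le2K$, we obtain
$$\max_{j\le2K}\ \sup_{|t|\le r}|\xi_j(t)|\le\eta\le4N^{-2K}.\tag{8}$$

**The fourth step: approximate convolution powers.** Let $\psi(t)=\int_0^t\theta$, so that $|\psi(t)|\le2r$ for $|t|\le r$. Differentiate $\mathbb E[W^je^{-tV+W(\psi(t)-\psi(T))}]$ in $t$, and integrate along the segment from $0$ to $T$. This gives
$$\mathbb E\big[W^j(e^{-TV}-e^{-W\psi(T)})\big]=-\int_0^T\sum_{i\ge0}\frac{(\psi(t)-\psi(T))^i}{i!}\,\xi_{j+i}(t)\,dt.$$
Let $j\le K$ and $|T|\le r$. Use (8) for $i\le K$, and $|\xi_{j+i}|\le C$ for $i>K$. Then
$$\big|\mathbb E\big[W^j(e^{-TV}-e^{-W\psi(T)})\big]\big|\le Cr\big(N^{-2K}+(4r)^{K+1}\big)\le N^{-2K}.\tag{9}$$

Let $\|\cdot\|_2$ be the $L^2$ norm under the law of $W$, and let $\Pi$ be the orthogonal projection onto polynomials of degree at most $K$. If such a polynomial has $\|g\|_2=1$, then $\{w\in[0,1]:|g(w)|\le2\}$ has probability at least $3/4$. This set has length at least $3/(4\rho)$, so it contains $K+1$ points with gaps at least $1/(4\rho K)$. By Lemma A.1, the absolute coefficient sum of $g$ is at most $C^K$.

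Put $m_i(w)=\mathbb E[V^i\mid W=w]$, and define
$$M_w(t)=\sum_{i\ge0}\frac{(-t)^i}{i!}(\Pi m_i)(w).$$
For each $t$, this is the projection of $w\mapsto\mathbb E[e^{-tV}\mid W=w]$. In particular, $M_w(0)=1$. The coefficient bound and (9) give $\|M_w(t)-\Pi e^{-w\psi(t)}\|_2\le C^KN^{-2K}$ for $|t|\le r$. Taylor expansion in $w$ gives $\|(I-\Pi)e^{-w\psi(t)}\|_2\le2(2r)^{K+1}$. Therefore
$$\|M_w(t)-e^{-w\psi(t)}\|_2\le N^{-K}\qquad(|t|\le r).$$

We also have $\|\Pi m_i\|_2\le1$. Two applications of Markov's inequality give a set $\Omega\subseteq[\gamma,1]$ with $\mathbb P(W\in\Omega)\ge1/2$, on which
$$\sum_{i\ge0}2^{-i}|\Pi m_i(w)|\le8,\qquad\frac1{2\pi r}\oint_{|t|=r}|M_w(t)-e^{-w\psi(t)}|\,|dt|\le4N^{-K}.$$
For $w\in\Omega$, these inequalities have two consequences.

- **(i)** We have $|\Pi m_i(w)|\le16^i$ for all $i$. Hence $M_w$ is entire and $|M_w(t)|\le e^{16|t|}$.
- **(ii)** By Cauchy's formula, $M_w-e^{-w\psi}$ and its first two derivatives have modulus at most $CN^{6-K}$ on $|t|\le r/2$.

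**The final step: counting zeros.** For $x,y\in\Omega$, consider the entire function
$$G=yM_x'M_y-xM_xM_y'=\sum_{i\ge0}G_it^i.$$
This expression would vanish identically if each $M_w$ were replaced by $e^{-w\psi}$. Thus (ii) and (i), respectively, imply
$$|G_i|\le CN^{6-K}(2N^3)^i,\qquad|G_i|\le32\cdot\frac{32^i}{i!}.$$
Let $\ell=\lfloor K/8\rfloor$ and $u=10^{-4}\ell$. Use the first bound for $i<\ell$ and the second for $i\ge\ell$. Since $2u\le N/2$ and $64e\cdot10^{-4}<e^{-4}$, we get
$$\sup_{|t|\le2u}|G(t)|\le CN^{7-K+4\ell}+64e^{-4\ell}\le e^{-3\ell}$$
for large $N$.

Apply Lemma A.2 to $M_xM_y$ with $A=32$. It gives a circle of radius $v\in[u,2u]$ on which $|M_xM_y|\ge e^{-\ell}$. The numbers $n_x$ and $n_y$ of zeros of $M_x$ and $M_y$ inside this circle satisfy $n_x+n_y\le704u\le\ell$. By the argument principle,
$$|yn_x-xn_y|=\frac1{2\pi}\Big|\oint_{|t|=v}\frac{G}{M_xM_y}\,dt\Big|\le2ue^{-2\ell}\le e^{-\ell}.$$

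Fix $x\in\Omega$, and suppose that $M_x$ has a zero in $|t|<u$. Then $n_x\ge1$ for every choice of $y$. Every $y\in\Omega$ is therefore within $e^{-\ell}$ of a point $xi/j$ with $0\le i\le\ell$ and $1\le j\le\ell$. This implies
$$\tfrac12\le\mathbb P(W\in\Omega)\le2\rho\,\ell(\ell+1)e^{-\ell},$$
which is false for large $N$.

Hence $\log M_x$ is analytic in $|t|<u$, vanishes at the origin, and has real part at most $16u$. Lemma A.3 gives $|(\log M_x)''(0)|\le64/u$. By (ii),
$$(\log M_x)''(0)=M_x''(0)-M_x'(0)^2=-x\theta'(0)+O(N^{6-K}).$$
Thus $|\theta'(0)|\le C/N$.

Finally, $\xi_0'(0)=0$ says that $\mathbb E[V(V-W)]=-\mu\theta'(0)$. Also $\xi_1(0)=\mathbb E[W(V-W)]$. By (8),
$$\mathbb E(V-W)^2=-\mu\theta'(0)-\xi_1(0)\le C/N.$$
Inequality (1) completes the proof. ∎

### A.2 Proof of Theorem 4.2

We begin with an identity that is also used in Appendices A.4 and A.5. Put
$$L_w(t)=\mathbb E[e^{-tV}\mid W=w],\qquad\psi_w=-\log L_w,\qquad D_b=\mathbb E[q_1\mid W_1,\dots,W_b]-p_1.$$
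Then $\mathrm{MCE}_b(F)=b\,\mathbb E|\mathbb E[D_b\mid p_1]|$.

**Lemma A.4.** *For any function $\vartheta$ on $[0,\infty)$, let $e_w(t)=\psi_w'(t)-w\vartheta(t)$. Then*
$$D_b=\int_0^\infty\Big(e_{W_1}(t)-p_1\sum_{i=1}^be_{W_i}(t)\Big)\prod_{i=1}^bL_{W_i}(t)\,dt.$$

*Proof.* Take conditional expectations in
$$q_1-p_1=\int_0^\infty\Big(V_1-p_1\sum_iV_i\Big)e^{-t\sum_iV_i}\,dt.$$
This gives the claim for $\vartheta=0$. The terms containing $\vartheta$ cancel because $W_1=p_1\sum_iW_i$. ∎

Let $Z$ be independent of $W$ and distributed according to the $N$-point Gauss–Hermite quadrature rule. Its moments through order $2N-1$ equal those of a standard Gaussian. Its values are the eigenvalues of the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{N-1}$, so $|Z|\le2\sqrt N$.

Take $X=(W,Z)$ and
$$V=W+\sigma\sqrt W\,Z,\qquad\sigma=\frac{\beta}{2\sqrt N}.$$
Then $|V-W|\le\beta$, and Assumption 3.1 holds. By (1), $d_{\mathcal P}(F^\star,F)\ge\sigma^2/2=\beta^2/(8N)$.

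Choose $\vartheta(t)=1-\sigma^2t$, and write $\tau=\sigma\sqrt w$. Then
$$e_w(t)L_w(t)=e^{-tw}\,\mathbb E\big[(\tau Z+\tau^2t)e^{-t\tau Z}\big].$$
For a Gaussian $Z$, the expectation would be identically zero. By moment matching, its Taylor polynomial of degree $2N-2$ vanishes. We bound the remainders of its two terms using $|\tau Z|\le\beta$, $(2N-1)\tau^2\le\beta^2$ and $w-\beta\ge\gamma$. This gives
$$|e_w(t)|L_w(t)\le2\beta^{2N}\frac{t^{2N-1}}{(2N-1)!}\,e^{-\gamma t}.$$
Since $L_w(t)\le e^{-\gamma t}$, Lemma A.4 yields $|D_b|\le2(1+bp_1)\big(\beta/(\gamma b)\big)^{2N}$. As $\mathbb E[bp_1]=1$ and $\beta\le\gamma/2$,
$$\mathrm{MCE}_b(F)\le4b(2b)^{-2N}\le b^{-N}.\qquad∎$$

### A.3 Proof of Proposition 4.1

Let $Z$ have density proportional to $e^{z/2}$ on $[0,1]$. For a small $\epsilon>0$, define
$$g(z)=(e^{1-z}-1)\tanh\frac{\epsilon z}2,\qquad H(z)=\frac{e^{z-1}g(z)-g(1-z)}{1-e^{-1}},\qquad h(z)=e^{-z}H'(z).$$
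Then $H(0)=H(1)=0$ and $\sup|h|=O(\epsilon)$.

Given $Z$, let $V=1$ with probability $\frac12+2h(Z)$, and let $V=\frac13$ otherwise. Take $X=(Z,V)$ and $W=w_0e^{\epsilon Z}$, where $w_0$ makes the two means equal. For pairs,
$$2p_1-1=\tanh\frac{\epsilon(Z_1-Z_2)}2,\qquad\mathbb E[2q_1-1\mid Z_1,Z_2]=h(Z_1)-h(Z_2).$$

Given $Z_1-Z_2=z\in[0,1)$, the variable $Z_2$ has density $e^y/(e^{1-z}-1)$ on $[0,1-z]$. Moreover,
$$\int_0^{1-z}e^y\big(h(y+z)-h(y)\big)dy=-e^{-z}H(z)-H(1-z)=g(z).$$
Thus $\mathbb E[2q_1-1\mid Z_1-Z_2=z]=\tanh(\epsilon z/2)$. Negative $z$ follow by symmetry, so $\mathrm{MCE}_2(F)=0$.

As $\epsilon\to0$, the score $W$ tends uniformly to $2/3$, and
$$d_{\mathcal P}(F^\star,F)\to\tfrac34\log\tfrac32-\tfrac14\log2>\tfrac18.$$
Fix a sufficiently small $\epsilon$. Then $W\in[1/3,1]$ and has a bounded density, as required. ∎

### A.4 Proof of Theorem 5.1

Apply Lemma A.4 with $\vartheta(t)=\mathbb E[\psi_W'(t)]/\mu$. The derivative $\psi_w^{(j)}(t)$ is $(-1)^{j-1}$ times the $j$-th cumulant of an exponentially tilted law on $[\gamma,1]$. For each $j$, it is therefore bounded uniformly in $w$ and $t\ge0$. Since $e_w^{(j-1)}(0)=(-1)^{j-1}R_j(w)$, Taylor's theorem gives
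$$e_w(t)=\frac{(-t)^{k-1}}{(k-1)!}R_k(w)+O(t^k),$$
uniformly for $t\ge0$ and almost every $w$.

Substitute $t=s/b$. Using $bp_1\le1/\gamma$ and $\prod_iL_{W_i}(s/b)\le e^{-\gamma s}$, we obtain
$$b^kD_b=(-1)^{k-1}\Big(R_k(W_1)-p_1\sum_iR_k(W_i)\Big)\int_0^\infty\frac{s^{k-1}}{(k-1)!}\prod_iL_{W_i}(s/b)\,ds+O(1/b).$$

Realize all lists as initial segments of one i.i.d. sequence. We have $\mathbb ER_k(W)=0$ and $\psi_w(t)=t\kappa_1(w)+O(t^2)$. The strong law of large numbers gives, almost surely,
$$\mu bp_1\to W_1,\qquad p_1\sum_iR_k(W_i)\to0,\qquad\prod_iL_{W_i}(s/b)\to e^{-\mu s}\quad\text{for all }s\ge0.$$
By dominated convergence, $b^kD_b\to(-1)^{k-1}\mu^{-k}R_k(W_1)$ in $L^1$.

It remains to condition on $p_1$. For every bounded continuous function $g$,
$$\mathbb E\big|\mathbb E[R_k(W_1)\mid p_1]-R_k(W_1)\big|\le2\,\mathbb E|R_k(W_1)-g(\mu bp_1)|\longrightarrow2\,\mathbb E|R_k(W)-g(W)|.$$
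Such functions are dense in $L^1$ of the law of $W$, so the left side tends to zero. Hence
$$b^{k-1}\mathrm{MCE}_b(F)=\mathbb E\big|\mathbb E[b^kD_b\mid p_1]\big|\longrightarrow\mu^{-k}\,\mathbb E|R_k(W)|.\qquad∎$$

### A.5 Proof of Theorem 5.2

**The equivalence.** Statement 1 implies statement 2, and statement 2 implies statement 3 by Theorem 5.1.

Assume statement 3, and consider the entire functions $\phi_w(z)=\mathbb E[e^{zV}\mid W=w]$. For $w$ in a set of full probability, the Taylor series of $w^{-1}\log\phi_w$ at zero does not depend on $w$. Hence
$$h=\frac{\phi_w'}{w\,\phi_w}$$
is the same meromorphic function for all these $w$. Integrating along the negative real axis, where $\phi_w>0$, gives statement 4.

Statement 4 implies statement 1 by Lemma A.4 with $\vartheta=\psi'$.

**The lattice.** Suppose that $h$ has no pole. Then each $\phi_w$ has exponential type and no zeros. By Hadamard's factorization theorem, $\phi_w(z)=e^{z\kappa_1(w)}$. Since $R_1=0$, we have $\kappa_1(w)=w$, so $V=W$ almost surely.

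Otherwise, let $z_0$ be a pole of $h$. The number $w\operatorname{Res}_{z_0}h$ is the multiplicity of $z_0$ as a zero of $\phi_w$, so it is a positive integer. Thus $W$ lies on a lattice.

**The error bound.** Write the finitely many values of $W$ that have positive probability as $n_i\Delta$, with $\gcd_in_i=1$. Choose integers $c_i$ with $\sum_ic_in_i=1$, and set $\phi=\prod_i\phi_{n_i\Delta}^{\,c_i}$. Then $\phi'/\phi=\Delta h$ and $\phi(0)=1$, so $\phi^{n_i}=\phi_{n_i\Delta}$. In particular, $\phi$ is entire, $\phi'(0)=\Delta$, and
$$|\phi(z)|\le\exp\big(\Delta\max\{\alpha_-\operatorname{Re}z,\ \alpha_+\operatorname{Re}z\}\big).$$

Put $\tau=\Delta(\alpha_+-\alpha_-)/2$ and $g(z)=\phi(z)e^{-\Delta(\alpha_++\alpha_-)z/2}$. Then $|g(z)|\le e^{\tau|\operatorname{Re}z|}$. Bernstein's inequality (Boas, 1954, Chapter 11) states that an entire function of exponential type at most $\tau$, bounded by $A$ on a line, has derivative bounded by $\tau A$ on that line. Applying it twice on the imaginary axis gives $|g''(0)|\le\tau^2$. Therefore
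$$(\log\phi)''(0)=g''(0)-g'(0)^2\le\tau^2-\Delta^2\Big(1-\frac{\alpha_++\alpha_-}2\Big)^2=\Delta^2(\alpha_+-1)(1-\alpha_-).$$
Finally, $\mathbb E[(V-W)^2\mid W]=(W/\Delta)(\log\phi)''(0)$. Together with (1), this proves (3). ∎
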